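# A Sharp Limit on Shortening Confidence Intervals for Union Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bracketing in difference-in-differences (DID) places the parameter of interest between the smallest and the largest of $k$ bounding parameters. The intersection-union confidence interval for such union bounds is conservative, and shorter intervals have been proposed. We determine how much shorter a valid interval can be in the normal model with known covariance. For every covariance matrix and parameter value, no uniformly valid confidence set improves on the expected length of the intersection-union interval by more than a factor of order $(\log k)^{1/4}$. As $k\to\infty$, the largest factor over all covariance matrices and parameter values is asymptotic to an explicit constant times $(\log k)^{1/4}$. At the 95% level the constant is about 0.66, or 0.39 if the comparison is with the bootstrap interval recommended by Ye, Keele, Hasegawa and Small. The lower bound on length uses the conditional mean of a normal vector given the index of a nearly largest bounding parameter, and a matching example is built from spherical codes. Under parallel trends and independent, homoskedastic one-period changes, DID bracketing allows at least 92% of the largest factor in the long-horizon limit.

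*Keywords:* bootstrap, expected length, least favorable prior, partial identification, uniform inference

## 1 Introduction

Many ways of relaxing an identifying assumption lead to *union bounds*, under which the parameter of interest lies between the minimum and the maximum of several estimable quantities. Examples arise with imperfect instruments (Conley et al., 2012) and with bounded violations of parallel trends (Rambachan and Roth, 2023). The simplest confidence interval (CI) joins the usual CIs for the individual bounding parameters. This is the intersection-union method of Berger and Hsu (1996). It is uniformly valid, but it ignores the outward bias of the estimated minimum and maximum.

The bracketing strategy of Ye et al. (2024) for difference-in-differences (DID) makes this bias especially relevant, because the treatment effect in period $t$ has $k=2^{t-1}$ bounding parameters. Ye et al. proposed a bootstrap that removes part of the bias. In their simulations under parallel trends, the intersection-union CI is longer than their CI for the identified set by factors of 1.14, 1.25 and 1.33 for $k=2,4,8$. Bei (2023) later developed a conditional method for general union bounds that improves on earlier methods for many data generating processes. These results raise the question of how large the gain can become, and how much of it existing methods leave unused.

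Several literatures give related impossibility results. Hirano and Porter (2012) rule out locally unbiased estimation of nondifferentiable functionals such as a maximum. Pratt (1961) and Armstrong and Kolesár (2018) bound the gain from tailoring a CI to one parameter value, for a normal mean and for linear functionals over convex sets. The hypotheses generated by union bounds are not convex. In signal detection, the separation rates $p^{1/4}$ for the Euclidean norm and $p^{3/4}$ for the $\ell_1$ norm in dimension $p$ are classical (Ingster and Suslina, 2003), and Kania et al. (2025) treat composite null hypotheses for these norms. Such results correspond to particular union bounds. For arbitrary sets of directions, Abdalla et al. (2026) give a lower bound through a correlation functional whose geometric characterization they leave open. For general union bounds, the standard two-point argument limits the gain only to order $(\log k)^{1/2}$. We know of no sharper bound in terms of $k$ alone.

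In this article, we show that the correct order in the normal model is $(\log k)^{1/4}$, and we find the constant. As $k\to\infty$, the largest factor by which a valid level $1-\alpha$ confidence set can improve on the expected length of the intersection-union CI is

$$
\{1+o(1)\}\,\frac{(\kappa\log k)^{1/4}}{A_\alpha},\qquad
\kappa=\max_{0<x<1}\frac{x^2}{-\log(1-x)}\approx0.407,\qquad
A_\alpha=E\sqrt{(\xi+z_{1-\alpha})_+}. \tag{1}
$$

Here $\xi$ is standard normal, $z_{1-\alpha}$ is its $1-\alpha$ quantile, and the factor is maximized over covariance matrices and parameter values. Relative to the bootstrap recommended by Ye et al., the largest factor is $2-\sqrt2$ times (1). That bootstrap can therefore be improved by an unbounded factor, but the factor grows very slowly. We also give an explicit bound for every finite $k$, and the exact asymptotics when the covariance matrix has a restricted but diverging rank.

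Section 2 sets out the model and three existing CIs. Section 3 presents the bounds and the example that attains them. Section 4 specializes to DID bracketing, and Section 5 discusses the scope of the results. All proofs are given in the Supplement.

## 2 Review: Inference for Union Bounds

Ye et al. (2024) consider a group treated from period 2 onward and two control groups, $a$ and $b$. Let $\tau_s(g)$ be the change in mean outcome from period $s-1$ to $s$ in the treated group, minus the same change in control group $g$. Their monotone trends assumption says that, in each period, the treated group's change in mean untreated outcome lies between the changes in the two control groups. The average treatment effect for the treated then satisfies

$$
\min_{g_2,\dots,g_t\in\{a,b\}}\sum_{s=2}^t\tau_s(g_s)\;\le\; ATT_t\;\le\;\max_{g_2,\dots,g_t\in\{a,b\}}\sum_{s=2}^t\tau_s(g_s). \tag{2}
$$

Every value in this range is compatible with the observed distribution, since the counterfactual changes can be chosen freely within their brackets.

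More generally, their bounding parameters are linear functions of a mean vector that is estimated by sample means. We take the sample means to be normal with a known, nonsingular covariance matrix. After standardizing, we observe

$$
X\sim N(\mu,I_p),\quad \mu\in\mathbb R^p,\qquad \theta_j(\mu)=c_j^T\mu,\quad j\in[k]=\{1,\dots,k\}, \tag{3}
$$

where $k\ge2$. We call $(c_1,\dots,c_k)$ the *design*. It absorbs the sample size and the covariance, so the estimators $\theta_j(X)$ can have any covariance matrix $(c_i^Tc_j)$ of rank at most $p$. The largest standard error is $\sigma=\max_j\|c_j\|$, which we assume is positive. The identified set is $\Psi(\mu)=[\theta_{\min}(\mu),\theta_{\max}(\mu)]$, where $\theta_{\min}=\min_j\theta_j$ and $\theta_{\max}=\max_j\theta_j$.

Fix $\alpha\in(0,1/2)$. A jointly measurable, possibly randomized confidence set $CI$ is *valid* if

$$
P_\mu(\psi\in CI)\ge1-\alpha\qquad\text{for all }\mu\in\mathbb R^p\text{ and all }\psi\in\Psi(\mu). \tag{4}
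$$

This is weaker than covering the whole identified set. We write $|CI|$ for Lebesgue measure and call it length.

Because randomization is allowed, our lower bounds apply to procedures that use a full normal sample, including those that resample or estimate the covariance. For the same reason, $p$ can be replaced by the rank of the design. Indeed, once its mean is fixed, the component of $X$ orthogonal to all the $c_j$ acts as external randomization.

We compare valid confidence sets with three benchmarks. Let $X^*=X+Z^*$ be a bootstrap replicate, where $Z^*\sim N(0,I_p)$ is independent of $X$, and let $Q^*_u$ denote the $u$ quantile given $X$. The intersection-union CI, the percentile bootstrap CI and the CI recommended by Ye et al. (their Algorithm 1 with $m=N$) are, in this model,

$$
\begin{aligned}
CI^{\rm union}&=\Big[\min_j\{\theta_j(X)-z_{1-\alpha/2}\|c_j\|\},\ \max_j\{\theta_j(X)+z_{1-\alpha/2}\|c_j\|\}\Big],\\
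CI^{\rm perc}&=\big[Q^*_{\alpha/2}\{\theta_{\min}(X^*)\},\ Q^*_{1-\alpha/2}\{\theta_{\max}(X^*)\}\big],\\
CI^{\rm boot}&=\big[2\theta_{\min}(X)-Q^*_{1-u}\{\theta_{\min}(X^*)\},\ 2\theta_{\max}(X)-Q^*_{u}\{\theta_{\max}(X^*)\}\big].
\end{aligned}
$$

In the last interval, $u=\alpha/2$ when the target is the identified set, and $u\in[\alpha/2,\alpha]$ is chosen from the data when the target is the parameter. Our results cover both versions, with the interval taken to be empty if its endpoints cross. Ye et al. establish its coverage under a separation condition. We use it only as a benchmark and do not assume that it satisfies (4).

For a benchmark $B$, define the *largest gain*

$$
G_B(k,p)=\sup\frac{E_\mu|B|}{E_\mu|CI|},
$$

where the supremum is over all designs, all $\mu$ and all valid $CI$. The confidence set may be tailored to the value of $\mu$ at which it is evaluated. Taking $p=k$ allows every covariance matrix.

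## 3 Limits on the Gain in Length

Throughout, $Z\sim N(0,I_p)$, $\Phi$ is the standard normal distribution function, and

$$
n=\min(\log k,\,p).
$$

Let $x_*\approx0.715$ be the maximizer in (1). It is the unique root in $(0,1)$ of the convex function $x+2(1-x)\log(1-x)$. Define

$$
q=\min\Big\{p,\ \frac{2\log k}{-\log(1-x_*)}\Big\},\qquad x=1-k^{-2/q},\qquad D=D(k,p)=\frac{qx^2}{2}. \tag{5}
$$

Then $x\ge x_*$ and $n/4\le D\le n/2$. Moreover $D\le\kappa\log k$, with equality whenever $p\ge1.6\log k$.

### 3.1 A Bound for Every Number of Bounding Parameters

To show that a valid confidence set must be long, we need a random perturbation of $\mu$ that widens the identified set and is hard to detect. The perturbation $\delta Z$ widens the set, but it is easy to detect when $p$ is large. We therefore keep only the part of $Z$ that is explained by which bounding parameters it makes extreme.

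A *coupling* is any joint law of $(J,Z)$ with $J\in[k]$ and $Z\sim N(0,I_p)$. Given a coupling, put

$$
V=E(Z\mid J),\qquad S=E(VV^T),
$$

and let $(J',V')$ be an independent copy of $(J,V)$.

**Lemma 1.** *For every coupling, $EV=0$, the eigenvalues of $S$ lie in $[0,1)$, and*

*(a) $E\exp(sV^TV')\le\exp(ns^2)$ whenever $s^2\le1/2$;*

*(b) $\operatorname{tr}(S^2)\le2D$.*

Bounds on the size of a conditional mean given a finite message are familiar from work on selection bias (Russo and Zou, 2020) and communication constraints (Barnes et al., 2020). Here we use the law of $V$ as a prior. Wei et al. (2019) similarly build a prior from a normal vector, by projecting it on a cone.

If $J$ maximizes $c_j^TZ$, then $E(c_J^TV)=E\max_jc_j^TZ$, so replacing $Z$ by $V$ loses none of the expected maximum. By Lemma 1(a), the perturbation $\delta V$ cannot be reliably detected while $n\delta^4$ is bounded. This balance produces the fourth root.

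**Theorem 1.** *In model (3), for every design, every $\mu$ and every valid $CI$,*

$$
\frac{E_\mu|CI^{\rm union}|}{E_\mu|CI|}\le\frac{(8en)^{1/4}}{(1-\alpha)^2}+\frac{z_{1-\alpha/2}+2^{-1/2}}{E(\xi+z_{1-\alpha})_+}.
$$

At the 95% level, the right side is at most $2.4(\log k)^{1/4}+1.61$. These constants are not optimal. To obtain the best leading constant, we need the limit distribution of the likelihood ratio rather than a bound on its second moment.

### 3.2 A Bound on Power

When $J$ is the exact maximizer, $V^TV'$ need not be approximately normal. For example, if the design consists of two orthogonal copies of a symmetric design, then $V^TV'=0$ with probability at least one half. The next result shows that a nearly maximizing index can always be chosen to restore normality.

**Proposition 1.** *Consider any sequence of functions $M(y)=\max_{j\in[k]}(a_j+c_j^Ty)$ on $\mathbb R^p$, with $\|c_j\|\le1$ and $n\to\infty$. There is a sequence of couplings such that, with $R=V^TV'/\sqrt n$,*

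*(a) $E\{M(Z)-a_J-c_J^TZ\}\le e\,n^{1/8}$;*

*(b) $Ee^{sR}-\exp(s^2ER^2/2)\to0$ for every bounded sequence of real numbers $s$.*

The coupling nearly maximizes $Ee^R$ minus a small multiple of the loss in (a). Near-optimality makes the inner products among independent copies of $V$ asymptotically independent. A theorem of Schoenberg (1942) then shows that all limiting cumulants of $R$ are nonnegative. By Lemma 1(a), the cumulant generating function grows at most quadratically, so only the second cumulant can be nonzero.

**Theorem 2.** *Fix $\lambda>0$ and $\epsilon>0$, and let $\delta=\lambda^{1/2}D^{-1/4}$. There is an $n_0=n_0(\alpha,\lambda,\epsilon)$ such that the following holds in model (3) whenever $n\ge n_0$. For every design, every $\mu$, every valid $CI$ and every $\psi$ satisfying*

$$
E\theta_{\min}(\mu+\delta Z)+\epsilon\sigma\le\psi\le E\theta_{\max}(\mu+\delta Z)-\epsilon\sigma, \tag{6}
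$$

*we have $P_\mu(\psi\in CI)\ge\Phi(z_{1-\alpha}-\lambda)-\epsilon$.*

The vector $\mu+\delta Z$ is distributed as the estimator from a sample $\sqrt D/\lambda$ times as large as the actual one. Thus (6) describes the expected plug-in bounds from that larger sample. Asymptotically, no valid procedure excludes a value inside these bounds with more power than a one-sided $z$-test has against a shift of $\lambda$ standard errors.

### 3.3 The Largest Gain

Our main result follows by integrating Theorem 2 over $\psi$ and constructing a matching example.

**Theorem 3.** *Let $\beta=1$ for $B=CI^{\rm union}$, $\beta=\sqrt2$ for $B=CI^{\rm perc}$, and $\beta=2-\sqrt2$ for $B=CI^{\rm boot}$. In model (3), for fixed $\alpha$ and as $\min(k,p)\to\infty$,*

$$
G_B(k,p)=\{1+o(1)\}\,\frac{\beta\,D(k,p)^{1/4}}{A_\alpha}.
$$

*In particular, the largest gain over all covariance matrices is asymptotic to $\beta(\kappa\log k)^{1/4}/A_\alpha$. The same conclusions hold if confidence sets must cover the whole identified set.*

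For $\alpha=0.05$ we have $A_\alpha\approx1.21$. The coefficients of $(\log k)^{1/4}$ are then about 0.66, 0.94 and 0.39 for the three benchmarks.

The example uses a chi-square bound of the kind found in Li (1989). Let $b_r(\rho)$ be the $\alpha$ quantile of the chi-square distribution with $r$ degrees of freedom and noncentrality $\rho^2$. For $Y\sim N(\nu,I_r)$, an upper $1-\alpha$ confidence bound for $\|\nu\|$ is

$$
\hat\rho_\alpha(Y)=\sup\{\rho\ge0:\|Y\|^2\ge b_r(\rho)\},\qquad \sup\emptyset=0. \tag{7}
$$

Take $r=\lfloor q\rfloor$, and let $c_1,\dots,c_k$ be unit vectors, supported on the first $r$ coordinates, that maximize $E\max_jc_j^TZ$. With $Y=(X_1,\dots,X_r)$, the interval

$$
[-\hat\rho_\alpha(Y),\ \hat\rho_\alpha(Y)] \tag{8}
$$

covers the identified set with probability at least $1-\alpha$ for every $\mu$. At $\mu=0$ it asymptotically attains both the gain in Theorem 3 and the probability $\Phi(z_{1-\alpha}-\lambda)$ in Theorem 2.

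The constant $\kappa$ reflects a trade-off. A larger dimension increases the advantage of (8) over a plug-in bound for $\|\mu\|$, but $k$ directions then approximate the sphere less well. The best dimension is about $1.59\log k$, and allowing a higher rank does not increase the gain to first order.

## 4 Application to DID Bracketing

Put $\bar\tau=\sum_{s=2}^t\{\tau_s(a)+\tau_s(b)\}/2$ and $d_s=\{\tau_s(a)-\tau_s(b)\}/2$. The bounding parameters in (2) are $\bar\tau+\sum_{s=2}^t\pm d_s$. Hence $k=2^{t-1}$, the rank is at most $t$, and $D(2^{t-1},t)\sim9t/32$.

**Corollary 1.** *Suppose the estimated group-period means are jointly normal with unrestricted means and a known, nonsingular covariance matrix. Let $B$ and $\beta$ be as in Theorem 3, and let $t\to\infty$.*

*(a) Uniformly over the covariance matrix and the means, no valid confidence set for $ATT_t$ improves on the expected length of $B$ by more than the factor $\{1+o(1)\}\beta(9t/32)^{1/4}/A_\alpha$.*

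*(b) Suppose also that the estimated one-period changes are independent across groups and periods and have a common variance. Then there is a valid CI that, under parallel trends, improves on $B$ by the factor $\{1+o(1)\}\beta(2t/\pi^2)^{1/4}/A_\alpha$.*

Part (b) is the classical chi-square calculation for the $\ell_1$ norm (Ingster and Suslina, 2003), expressed as a CI. Its role here is the comparison with (a). The ratio of the two constants is $\{8/(3\pi)\}^{1/2}\approx0.921$. The ratio to the largest gain without a rank restriction is $\{2/(\pi^2\kappa\log2)\}^{1/4}\approx0.920$. Thus the design of Ye et al. is close to the most improvable of all union bounds with the same number of bounding parameters.

## 5 Concluding Remarks

The intersection-union CI can have coverage close to one, but the cost in expected length is limited. In the normal model it is at most a factor of order $(\log k)^{1/4}$, even against a competitor that knows the covariance and is tailored to the true parameter value. In the extremal designs, the bootstrap of Ye et al. gains the constant factor $1/(2-\sqrt2)\approx1.71$, and Theorem 3 gives the remaining factor exactly.

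Three restrictions should be kept in mind. First, Theorem 3 concerns the largest gain over designs, and a given design may allow much less. Second, its proof gives no rate of convergence, so its constants should not be used as approximations for small $k$. Theorem 1 applies in that range. Third, the attaining intervals use normality and a known covariance, and we show that they are short only at parameter values where the identified set is a point.

## References

Abdalla, P., Paouris, G., and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86:655–683.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Bei, X. (2023). Inference on union bounds with applications to DiD, RDD, bunching, and structural counterfactuals. Working paper, Duke University.

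Berger, R. L. and Hsu, J. C. (1996). Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statistical Science*, 11:283–319.

Conley, T. G., Hansen, C. B., and Rossi, P. E. (2012). Plausibly exogenous. *Review of Economics and Statistics*, 94:260–272.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, 80:1769–1790.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17:1001–1008.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

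Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association*, 56:549–567.

Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Review of Economic Studies*, 90:2555–2591.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory*, 66:302–323.

Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Mathematical Journal*, 9:96–108.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600.

Wei, Y., Wainwright, M. J., and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *Annals of Statistics*, 47:994–1024.

Ye, T., Keele, L., Hasegawa, R., and Small, D. S. (2024). A negative correlation strategy for bracketing in difference-in-differences. *Journal of the American Statistical Association*, 119. arXiv:2006.02423.

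---

# Supplement

## S1 Additional Details

### S1.1 Notation and cited results

Write $z=z_{1-\alpha}$ and

$$
w=E\max_jc_j^TZ,\qquad W(\delta)=E|\Psi(\mu+\delta Z)|,\qquad \ell=E_\mu|CI|=\int P_\mu(\psi\in CI)\,d\psi .
$$

The last identity is due to Pratt (1961). We use the following three results.

**Gaussian Poincaré inequality.** If $F$ is $C$-Lipschitz, then $\operatorname{Var}F(Z)\le C^2$. Note that $\theta_{\min}$ and $\theta_{\max}$ are $\sigma$-Lipschitz.

**Transportation inequality** (Talagrand, 1996). If a law on $\mathbb R^p$ has Kullback–Leibler divergence $H$ from $N(0,I_p)$, then there are random vectors $Y$ with that law and $\tilde Z\sim N(0,I_p)$ such that $E\|Y-\tilde Z\|^2\le2H$.

**Schoenberg's theorem** (Schoenberg, 1942). Let $f$ be continuous on $[-1,1]$. Suppose the matrix $(f(u_i^Tu_j))$ is positive semidefinite for every finite family of unit vectors in every dimension. Then $f(s)=\sum_{h\ge0}f_hs^h$ on $[-1,1]$ with all $f_h\ge0$.

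For $\delta>0$ and a random vector $U$, let $Q_U$ be the mixture of the laws $P_{\mu+\delta u}$ over the distribution of $U$, and let $L_U=dQ_U/dP_\mu$. Integrating the product of two normal likelihood ratios gives the standard identity

$$
E_\mu(L_UL_{U'})=E\exp(\delta^2U^TU')\qquad\text{for independent }U,U'. \tag{S1}
$$

### S1.2 Elementary bounds on length

**Lemma S1.** *(a) If $CI$ is valid and $\|c_j\|=\sigma$, then $P_\mu(\psi\in CI)\ge\Phi\{z-|\psi-\theta_j(\mu)|/\sigma\}$ for all $\psi$. Moreover, $\ell\ge2\sigma E(\xi+z)_+$ and $\ell\ge(1-\alpha)|\Psi(\mu)|$.*

*(b) For $0<\delta\le1$, $W(\delta)\ge\delta W(1)\ge2\delta w$.*

*(c) $E_\mu|CI^{\rm union}|\le W(1)+2z_{1-\alpha/2}\sigma$. For each benchmark, $\big|E_\mu|B|-2\beta w\big|\le C_\alpha\{\sigma+|\Psi(\mu)|\}$, where $C_\alpha$ depends only on $\alpha$.*

*Proof.* (a) There is a $\mu'$ with $\theta_j(\mu')=\psi$ and $\|\mu'-\mu\|=|\psi-\theta_j(\mu)|/\sigma$. Validity gives $P_{\mu'}(\psi\in CI)\ge1-\alpha$, and the Neyman–Pearson lemma gives the first claim. Integrating over $\psi$ gives the second. Integrating (4) over $\Psi(\mu)$ gives the third.

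(b) The map $y\mapsto|\Psi(y)|$ is a seminorm. Hence $s\mapsto E|\Psi(s\mu+Z)|$ is convex and even, and so is nondecreasing for $s\ge0$. Its values at $s=0,1,1/\delta$ are $2w$, $W(1)$ and $W(\delta)/\delta$.

(c) The triangle inequality gives $|W(\delta)-2\delta w|\le|\Psi(\mu)|$ for every $\delta>0$. Both claims about $CI^{\rm union}$ then follow from $|\Psi(X)|\le|CI^{\rm union}|\le|\Psi(X)|+2z_{1-\alpha/2}\sigma$.

By the Poincaré and Chebyshev inequalities, each bootstrap quantile in Section 2 is within $\sigma\sqrt{2/\alpha}$ of the corresponding bootstrap mean. Therefore $E_\mu|CI^{\rm perc}|=W(\sqrt2)+O(\sigma)$ and $E_\mu|CI^{\rm boot}|=E_\mu F(X)_++O(\sigma)$, where

$$
F(y)=2|\Psi(y)|-E|\Psi(y+Z^*)|.
$$

The function $F$ is $6\sigma$-Lipschitz and $E_\mu F(X)=2W(1)-W(\sqrt2)$. Hence $E_\mu F(X)_+$ is within $6\sigma$ of $\{2W(1)-W(\sqrt2)\}_+$. Replacing each $W(\delta)$ by $2\delta w$ completes the proof. ∎

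### S1.3 The chi-square bound

**Lemma S2.** *If $Y\sim N(\nu,I_r)$, then $P\{\hat\rho_\alpha(Y)\ge\|\nu\|\}\ge1-\alpha$. If $\nu=0$ and $r\to\infty$, then*

$$
P\{\hat\rho_\alpha(Y)\ge u(2r)^{1/4}\}\to\Phi(z-u^2)\quad\text{for each }u>0,\qquad E\hat\rho_\alpha(Y)\sim A_\alpha(2r)^{1/4}.
$$

*Proof.* The quantile $b_r(\rho)$ is continuous and increasing in $\rho$. So for $\rho>0$, the event $\hat\rho_\alpha(Y)\ge\rho$ is the event $\|Y\|^2\ge b_r(\rho)$. This proves coverage.

The noncentral chi-square distribution has mean $r+\rho^2$ and variance $2r+4\rho^2$. Take $\rho=u(2r)^{1/4}$. The central limit theorem gives $\{b_r(\rho)-r\}/\sqrt{2r}\to u^2-z$, and hence the stated limit.

Chebyshev's inequality gives $\{b_r(\rho)-r\}/\sqrt{2r}\ge u^2-\sqrt{(1+4u^2)/\alpha}$. This is at least $u^2/2$ when $u$ exceeds a constant depending only on $\alpha$. For such $u$, a second use of Chebyshev's inequality bounds the probability by $4/u^4$. Dominated convergence now yields $E\hat\rho_\alpha(Y)/(2r)^{1/4}\to\int_0^\infty\Phi(z-u^2)\,du=A_\alpha$. ∎

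## S2 Technical Proofs

### S2.1 Proof of Lemma 1

We have $EV=EZ=0$ and $\operatorname{Cov}(Z-V)=I_p-S$. This matrix is nonsingular because $Z-V$ has a density. Hence the eigenvalues $y_1,\dots,y_p$ of $S$ lie in $[0,1)$.

(a) Jensen's inequality gives $Ee^{u^TV}\le e^{\|u\|^2/2}$ for every vector $u$. Let $v_j$ be the value of $V$ when $J=j$, for an index with $\pi_j=P(J=j)>0$. Taking $u=v_j$ gives $\pi_je^{\|v_j\|^2}\le e^{\|v_j\|^2/2}$, so $e^{\|v_j\|^2/2}\le1/\pi_j$. Therefore

$$
Ee^{sV^TV'}\le Ee^{s^2\|V\|^2/2}\le E\pi_J^{-s^2}\le(E\pi_J^{-1})^{s^2}\le k^{s^2}.
$$

Jensen's inequality also gives $Ee^{s^2\|V\|^2/2}\le Ee^{s^2\|Z\|^2/2}=(1-s^2)^{-p/2}\le e^{ps^2}$ for $s^2\le1/2$.

(b) We use the converse argument for the Gaussian rate-distortion function (Cover and Thomas, 2006, Chapter 10). Let $\mathsf h$ denote differential entropy and $\mathsf I$ mutual information. Conditioning reduces entropy, and the normal law maximizes entropy for a given covariance, so

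$$
\log k\ge \mathsf I(J;Z)=\mathsf h(Z)-\mathsf h(Z-V\mid J)\ge \mathsf h(Z)-\mathsf h(Z-V)\ge-\frac12\sum_i\log(1-y_i).
$$

With $x$ as in (5), let $g(y)=y^2+2x(1-x)\log(1-y)$. The derivative $g'(y)$ has the sign of $y(1-y)-x(1-x)$. Since $x>1/2$, the maximum of $g$ on $[0,1)$ is at $0$ or at $x$. Now $g(0)=0$, while $g(x)=x\{x+2(1-x)\log(1-x)\}\ge0$ because $x\ge x_*$. Hence $g\le g(x)$.

Either $q=p$, or else $x=x_*$ and $g(x)=0$. In both cases $pg(x)=qg(x)$. Using $q\log(1-x)=-2\log k$, we obtain

$$
\sum_iy_i^2\le qg(x)+4x(1-x)\log k=qx^2=2D.\qquad∎
$$

### S2.2 Proof of Theorem 1

Let $\delta=(8n)^{-1/4}$, so that $\delta^4<1/2$. Let $J=(J_1,J_2)$ record a minimizer and a maximizer of $\theta_j(\mu+\delta Z)$, and put $V=E(Z\mid J)$. Since $J$ takes at most $k^2$ values, Lemma 1(a) and (S1) give

$$
E_\mu L_V^2\le e^{2n\delta^4}=e^{1/4}.
$$

Define

$$
\begin{aligned}
T_1&=\theta_{J_1}(\mu+\delta V)=E\{\theta_{\min}(\mu+\delta Z)\mid J\},\\
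T_2&=\theta_{J_2}(\mu+\delta V)=E\{\theta_{\max}(\mu+\delta Z)\mid J\}.
\end{aligned}
$$

Then $[T_1,T_2]\subseteq\Psi(\mu+\delta V)$ and $E(T_2-T_1)=W(\delta)$. Each $T_i$ has variance at most $\delta^2\sigma^2$, by the Poincaré and Jensen inequalities. Validity and the Cauchy–Schwarz inequality give

$$
(1-\alpha)^2P(T_1\le\psi\le T_2)^2\le Q_V(\psi\in CI)^2\le e^{1/4}P_\mu(\psi\in CI).
$$

For an independent copy $(T_1',T_2')$,

$$
\begin{aligned}
\int P(T_1\le\psi\le T_2)^2d\psi&=E\big|[T_1,T_2]\cap[T_1',T_2']\big|\ \ge\ E\min(T_2,T_2')-E\max(T_1,T_1')\\
&=W(\delta)-\tfrac12E|T_2-T_2'|-\tfrac12E|T_1-T_1'|\ \ge\ W(\delta)-\sqrt2\,\delta\sigma .
\end{aligned}
$$

By Lemma S1(b), it follows that $\ell\ge(1-\alpha)^2(8en)^{-1/4}\{W(1)-\sqrt2\sigma\}$. Lemma S1(c) then gives

$$
E_\mu|CI^{\rm union}|\le\frac{(8en)^{1/4}}{(1-\alpha)^2}\,\ell+(2z_{1-\alpha/2}+\sqrt2)\sigma .
$$

Finally, $\sigma\le\ell/\{2E(\xi+z)_+\}$ by Lemma S1(a). ∎

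### S2.3 Proof of Proposition 1

We may assume $n\ge8$, using an exact maximizer $J$ for the finitely many other terms of the sequence. By Lemma 1 and Jensen's inequality, every coupling satisfies

$$
1\le Ee^{sR}\le e^{s^2}\qquad\text{for }s^2\le n/2. \tag{S2}
$$

Steps 1–3 adapt the density increment and counting arguments of graph regularity theory; see Lovász (2012).

**Step 1: choice of the coupling.** Let $\Gamma(j,y)=M(y)-a_j-c_j^Ty$, which is nonnegative and 2-Lipschitz in $y$. Assign to each coupling the value

$$
\mathcal F=Ee^R-n^{-1/8}E\Gamma(J,Z),
$$

and let $\mathcal F^*$ be the supremum over couplings. An exact maximizer has $\Gamma(J,Z)=0$, so $1\le\mathcal F^*\le e$. Fix a coupling with $\mathcal F\ge\mathcal F^*-n^{-1/8}$. Then $n^{-1/8}E\Gamma(J,Z)\le e-1+n^{-1/8}\le e$, which proves (a).

**Step 2: reweighting the index.** We claim that, for every $f:[k]\to[-1,1]$ with $Ef(J)=0$,

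$$
E\{f(J)f(J')e^R\}\le\eta_n:=4n^{-1/8}+12e^2n^{-1/2}. \tag{S3}
$$

Let $P_\pm$ be the laws of $(J,Z)$ with densities $1\pm f(J)$ relative to the chosen coupling. Write $E_\pm$ for expectation when all independent copies are drawn from $P_\pm$. The conditional law of $Z$ given $J$ is unchanged, so $E_\pm(Z\mid J)=V$.

The marginal law of $Z$ under $P_\pm$ need not be normal. However, its density relative to $N(0,I_p)$ is at most 2, so its divergence is at most $\log2$. By the transportation inequality, we can extend $P_\pm$ to include a vector $\tilde Z\sim N(0,I_p)$ with $E_\pm\|\tilde Z-Z\|^2\le2$. Then $(J,\tilde Z)$ is a coupling. Denote its associated quantities by $\tilde V$, $\tilde R$ and $\mathcal F_\pm$. The Lipschitz property and Jensen's inequality give

$$
E_\pm\Gamma(J,\tilde Z)\le E_\pm\Gamma(J,Z)+3,\qquad E_\pm\|\tilde V-V\|^2\le2 .
$$

Next, write

$$
\sqrt n(\tilde R-R)=(\tilde V-V)^T\tilde V'+V^T(\tilde V'-V').
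$$

Since $E_\pm\tilde V\tilde V^T\preceq I_p$ and $E_\pm VV^T\preceq2I_p$, the two terms have second moments at most 2 and 4. Hence $E_\pm(\tilde R-R)^2\le16/n$. By (S2), $E_\pm e^{2\tilde R}\le e^4$ and $E_\pm e^{2R}\le4e^4$. The inequality $|e^u-e^v|\le|u-v|(e^u+e^v)$ and Cauchy–Schwarz now yield

$$
|E_\pm e^{\tilde R}-E_\pm e^R|\le12e^2n^{-1/2}.
$$

Averaged over the two signs, $E_\pm\Gamma(J,Z)$ equals $E\Gamma(J,Z)$, and $E_\pm e^R$ equals $Ee^R+E\{f(J)f(J')e^R\}$. Therefore

$$
\mathcal F^*\ge\tfrac12(\mathcal F_++\mathcal F_-)\ge\mathcal F+E\{f(J)f(J')e^R\}-12e^2n^{-1/2}-3n^{-1/8},
$$

which proves (S3).

**Step 3: asymptotic independence.** For each integer $h\ge0$, the bilinear form

$$
\mathcal B_h(f,g)=E\{f(J)g(J')R^h\}=n^{-h/2}\big\langle E\{f(J)V^{\otimes h}\},E\{g(J)V^{\otimes h}\}\big\rangle
$$

is positive semidefinite, and $\sum_h\mathcal B_h(f,f)/h!=E\{f(J)f(J')e^R\}$. Suppose $|f|,|g|\le1$ and $Ef(J)=0$. By (S2) and (S3), $\mathcal B_h(f,f)\le h!\,\eta_n$ and $\mathcal B_h(g,g)\le h!\,e$. Hence $|\mathcal B_h(f,g)|\le h!\sqrt{e\eta_n}$. For fixed $s$ and any positive integer $H$,

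$$
|E\{f(J)g(J')e^{sR}\}|\le\sqrt{e\eta_n}\sum_{h\le H}|s|^h+2^{-H}Ee^{2|sR|}.
$$

For large $n$, the last expectation is at most $2e^{4s^2}$. Letting $n\to\infty$ and then $H\to\infty$ shows that the left side tends to zero uniformly in $f$ and $g$.

Put $\Lambda_n(s)=Ee^{sR}$. Splitting arbitrary bounded $f$ and $g$ into their means and centered parts, we obtain

$$
\sup_{|f|,|g|\le1}\big|E[f(J)g(J')\{e^{sR}-\Lambda_n(s)\}]\big|\to0. \tag{S4}
$$

Now take a fixed finite number of independent copies $(J_i,V_i)$ and $(J_j',V_j')$, and let $R_{ij}=V_i^TV_j'/\sqrt n$. We claim that, for fixed real numbers $s_{ij}$,

$$
E\prod_{i,j}e^{s_{ij}R_{ij}}-\prod_{i,j}\Lambda_n(s_{ij})\to0. \tag{S5}
$$

Replace the factors by their means one at a time. Each replacement changes the expectation by a term of the form

$$
E\big[\{e^{s_{ij}R_{ij}}-\Lambda_n(s_{ij})\}F_1F_2\big].
$$

Here $F_2$ is the product of the other factors that involve $J_j'$, and $F_1$ is the product of the rest. Given all indices other than $J_i$ and $J_j'$, $F_1$ is a function of $J_i$ and $F_2$ is a function of $J_j'$. If both are truncated at a fixed level $C$, the term therefore tends to zero by (S4).

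Truncation changes $F_1F_2$ by at most $F_1F_2(F_1+F_2)/C$. By (S2) and Hölder's inequality, this changes the term by $O(1/C)$, uniformly for large $n$. Letting $C\to\infty$ proves (S5).

**Step 4: normality.** It suffices to show that every subsequence has a further subsequence along which (b) holds. By (S2), we may assume that $R$ converges in distribution to some $R_\infty$, with convergence of all moments and exponential moments. The function $K(s)=\log Ee^{sR_\infty}$ is continuous and satisfies $0\le K(s)\le s^2$ for all real $s$.

For independent random vectors $\Xi$ and $\Upsilon$ taking finitely many values,

$$
Ee^{\langle\Xi,\Upsilon\rangle}=\sum_{h\ge0}\frac{\langle E\Xi^{\otimes h},E\Upsilon^{\otimes h}\rangle}{h!}.
$$

With primes denoting independent copies, Cauchy–Schwarz thus gives

$$
\big(Ee^{\langle\Xi,\Upsilon\rangle}\big)^2\le Ee^{\langle\Xi,\Xi'\rangle}\,Ee^{\langle\Upsilon,\Upsilon'\rangle}.
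$$

Let $(u_i)$ and $(v_j)$ be fixed finite lists of vectors in a Euclidean space. Take $\Xi=n^{-1/4}\sum_iu_i\otimes V_i$ and $\Upsilon=n^{-1/4}\sum_jv_j\otimes V_j'$, so that $\langle\Xi,\Upsilon\rangle=\sum_{i,j}(u_i^Tv_j)R_{ij}$. Applying (S5) to all three expectations and taking logarithms gives

$$
2\sum_{i,j}K(u_i^Tv_j)\le\sum_{i,i'}K(u_i^Tu_{i'})+\sum_{j,j'}K(v_j^Tv_{j'}).
$$

Given vectors $y_i$ and integers $m_i$, put $m_i$ copies of $y_i$ in the first list if $m_i>0$, and $-m_i$ copies in the second list if $m_i<0$. The inequality becomes

$$
\sum_{i,j}m_im_jK(y_i^Ty_j)\ge0 .
$$

By scaling and continuity, it holds for all real $m_i$.

Schoenberg's theorem therefore applies to $s\mapsto K(Ts)$ for every $T>0$. By uniqueness of Taylor coefficients, $K(s)=\sum_hK_hs^h$ on the whole real line, with all $K_h\ge0$. Hence $K_hs^h\le K(s)\le s^2$ for every $s>0$. Letting $s\to0$ and $s\to\infty$ shows that $K_h=0$ for $h\ne2$.

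Thus $K(s)=s^2ER_\infty^2/2$. Passing to a further subsequence on which the bounded sequence $s$ converges, and using the uniform integrability provided by (S2), we obtain (b). ∎

### S2.4 Proof of Theorem 2

Suppose the conclusion fails along a sequence with $n\to\infty$, so that $\delta\to0$. Rescale the design, $\psi$ and $CI$ so that $\sigma=1$, and relabel so that $\|c_1\|=1$. By Lemma S1(a), we must have $|\psi-\theta_1(\mu)|>\lambda$. Changing the signs of the design, $\psi$ and $CI$ if necessary, we may assume $\psi>\theta_1(\mu)+\lambda$.

Apply Proposition 1 with $a_j=\theta_j(\mu)/\delta$, so that $\delta M(Z)=\theta_{\max}(\mu+\delta Z)$.

**Step 1: the mixture covers $\psi$.** We have $\theta_J(\mu+\delta V)=\delta E(a_J+c_J^TZ\mid J)$. Proposition 1(a) and the Poincaré inequality give

$$
E\big|\theta_J(\mu+\delta V)-E\theta_{\max}(\mu+\delta Z)\big|\le\delta(e\,n^{1/8}+1)\to0,
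$$

because $\delta=O(n^{-1/4})$. By (6), it follows that $P\{\theta_{\max}(\mu+\delta V)\ge\psi\}\to1$. Also

$$
P\{\theta_{\min}(\mu+\delta V)>\psi\}\le P(\delta c_1^TV>\lambda)\le\delta^2/\lambda^2\to0 .
$$

Thus $\psi\in\Psi(\mu+\delta V)$ with probability tending to one, and validity implies

$$
\liminf Q_V(\psi\in CI)\ge1-\alpha. \tag{S6}
$$

**Step 2: the likelihood ratio.** Lemma 1(b) gives $\delta^4\operatorname{tr}(S^2)/2\le\lambda^2$. Pass to a subsequence on which this quantity converges to $\zeta^2$, with $0\le\zeta\le\lambda$. Let $y_i$ be the eigenvalues of $S$, and let $U\sim N(0,S)$ be independent of $V$.

We have $ER^2=\operatorname{tr}(S^2)/n$, and $s=\delta^2\sqrt n$ is at most $2\lambda$. So (S1) and Proposition 1(b) give $E_\mu L_V^2\to e^{\zeta^2}$. Identity (S1) and Jensen's inequality also give

$$
\begin{aligned}
E_\mu L_U^2&=\prod_i(1-\delta^4y_i^2)^{-1/2}\to e^{\zeta^2},\\
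E_\mu(L_UL_V)&=E\exp(\delta^4V^TSV/2)\ge\exp\{\delta^4\operatorname{tr}(S^2)/2\}\to e^{\zeta^2}.
\end{aligned}
$$

Hence $E_\mu(L_V-L_U)^2\to0$.

Since $Q_U=N(\mu,I_p+\delta^2S)$, under $P_\mu$ we can write

$$
\log L_U=\frac12\sum_i\Big\{\frac{\delta^2y_i}{1+\delta^2y_i}\,\xi_i^2-\log(1+\delta^2y_i)\Big\}
$$

with independent standard normal $\xi_i$. The mean tends to $-\zeta^2/2$, the variance tends to $\zeta^2$, and all coefficients are at most $\delta^2\to0$. By Lyapunov's theorem, or Chebyshev's inequality if $\zeta=0$, both $L_U$ and $L_V$ converge in distribution to $\exp(\zeta\xi-\zeta^2/2)$.

**Step 3: conclusion.** Let $c=\exp(\zeta^2/2-\zeta z)$. Since $E_\mu L_V=1$,

$$
E_\mu(L_V-c)_+=1-E_\mu\min(L_V,c)\to\Phi(z)-c\,\Phi(z-\zeta).
$$

Every event $\mathcal A$ satisfies $cP_\mu(\mathcal A)\ge Q_V(\mathcal A)-E_\mu(L_V-c)_+$. Together with (S6) and $\Phi(z)=1-\alpha$, this gives

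$$
\liminf P_\mu(\psi\in CI)\ge\Phi(z-\zeta)\ge\Phi(z-\lambda).
$$

This contradicts the choice of the sequence. ∎

### S2.5 Proof of Theorem 3

**No larger gain is possible.** Consider any sequence of designs, parameter values and valid confidence sets with $n\to\infty$. We may assume $\ell<\infty$, and we rescale so that $\ell=1$. By Lemma S1(a), $\sigma$ and $|\Psi(\mu)|$ are then bounded by constants depending only on $\alpha$. By Lemma S1(c), the gain is $2\beta w+O(1)$. It suffices to show that every subsequential limit $\gamma\in[0,\infty]$ of $2wD^{-1/4}$ is at most $1/A_\alpha$.

Let $m(u)=|\{\psi:P_\mu(\psi\in CI)>u\}|$, so that $\int_0^1m(u)\,du=\ell=1$. Fix

$$
0<u<1-\alpha,\qquad 0<\lambda<z-\Phi^{-1}(u),\qquad 0<\epsilon<\Phi(z-\lambda)-u .
$$

Theorem 2 and Lemma S1(b) give, for large $n$,

$$
m(u)\ge W(\lambda^{1/2}D^{-1/4})-2\epsilon\sigma\ge2w\lambda^{1/2}D^{-1/4}-2\epsilon\sigma .
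$$

Take the lower limit along the subsequence, then let $\epsilon\downarrow0$ and $\lambda\uparrow z-\Phi^{-1}(u)$. This gives $\liminf m(u)\ge\gamma\{z-\Phi^{-1}(u)\}^{1/2}$. By Fatou's lemma,

$$
1\ge\gamma\int_0^{1-\alpha}\{z-\Phi^{-1}(u)\}^{1/2}du=\gamma A_\alpha .
$$

**The gain is attained.** Use the design of Section 3.3, for which $r=\lfloor q\rfloor\to\infty$ and $k\ge(1-x)^{-r/2}$. We first show, by the usual random coding argument, that

$$
w\ge\{1-o(1)\}\sqrt{xr}. \tag{S7}
$$

Draw $c_1,\dots,c_k$ independently and uniformly from the unit sphere of $\mathbb R^r$, where $r\ge3$. For a fixed unit vector $v$, the density of $c_j^Tv$ is proportional to $(1-u^2)^{(r-3)/2}$ on $[-1,1]$, and so is at least $\frac12(1-u^2)^{r/2}$. Fix $\eta\in(0,1/2)$ and let $\pi_0=P\{c_j^Tv\ge(1-2\eta)\sqrt x\}$. Integrating the density over $[(1-2\eta)\sqrt x,(1-\eta)\sqrt x]$ gives

$$
k\pi_0\ge\frac{\eta\sqrt x}{2}\Big\{\frac{1-(1-\eta)^2x}{1-x}\Big\}^{r/2}\ge\frac{\eta\sqrt{x_*}}2(1+\eta x_*)^{r/2}\to\infty .
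$$

Since $\max_jc_j^Tv\ge-1$, its expectation is at least $(1-2\eta)\sqrt x-2e^{-k\pi_0}$. A standard normal vector in $\mathbb R^r$ has expected norm $\{1+o(1)\}\sqrt r$. The average of $w$ over the random designs is therefore at least $\{1-2\eta-o(1)\}\sqrt{xr}$. The maximizing design does at least as well, and $\eta$ is arbitrary, so (S7) follows.

Every $|\theta_j(\mu)|$ is at most $\|(\mu_1,\dots,\mu_r)\|$. By Lemma S2, the interval (8) thus covers all of $\Psi(\mu)$ with probability at least $1-\alpha$. At $\mu=0$, its expected length is $\{1+o(1)\}2A_\alpha(2r)^{1/4}$, while $E_0|B|=2\beta w+O(1)$. By (S7), the gain is at least

$$
\{1-o(1)\}\frac{\beta\sqrt{xr}}{A_\alpha(2r)^{1/4}}=\{1-o(1)\}\frac{\beta D^{1/4}}{A_\alpha}.
$$

The first half of the proof used only (4), and the example covers the whole identified set. The theorem therefore holds under either coverage requirement. ∎

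In this example, the right endpoint of (6) is $\delta w-\epsilon\ge\{1-o(1)\}\lambda^{1/2}(2r)^{1/4}$. By Lemma S2, the interval (8) contains it with probability at most $\Phi(z-\lambda)+o(1)$. This proves the sharpness of Theorem 2 asserted in Section 3.3.

### S2.6 Proof of Corollary 1

(a) Apply Theorem 3 with $k=2^{t-1}$ and $p=t$, using the reduction to the rank in Section 2. Here $1-k^{-2/p}\to3/4>x_*$. Hence $q=t$ for large $t$, and $D\sim9t/32$.

(b) Let $r=t-1$, and rescale so that the common variance is 2. Then $\hat d\sim N(d,I_r)$, the estimator $\hat{\bar\tau}$ has variance $3r$, $\sigma=2\sqrt r$, and $w=r\sqrt{2/\pi}$. The identified set has center $\bar\tau$ and half-length $\sum_s|d_s|\le\sqrt r\|d\|$. For $0<\alpha'<\alpha$, Lemma S2 and Bonferroni's inequality show that

$$
\hat{\bar\tau}\pm\big\{z_{1-(\alpha-\alpha')/2}\sqrt{3r}+\sqrt r\,\hat\rho_{\alpha'}(\hat d)\big\}
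$$

covers the identified set with probability at least $1-\alpha$, whatever the means.

Under parallel trends $d=0$. This interval then has expected length $\{1+o(1)\}2A_{\alpha'}\sqrt r(2r)^{1/4}$, while Lemma S1(c) gives $E|B|=2\beta r\sqrt{2/\pi}+O(\sqrt r)$. The gain is therefore $\{1+o(1)\}\beta(2r/\pi^2)^{1/4}/A_{\alpha'}$. Since $A_{\alpha'}$ is continuous in $\alpha'$, letting $\alpha'\uparrow\alpha$ sufficiently slowly completes the proof. ∎
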